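\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bzero}{\mathbf{0}}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{A Short Proof of Greedy Optimality\\ in Adaptive Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns two theorems of Liu, Chong, and Scharf, which give
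conditions for a greedy sequence of scalar measurements of a Gaussian
signal to maximize the net information gain. We prove the first, for
measurements along eigenvectors, by one use of the pigeonhole principle
inside an induction, and we remove a hypothesis. We deduce the second,
for arbitrary measurements of norm at most one, from the first and the
arithmetic--geometric mean inequality. Neither the water-filling theorem
nor majorization is used. We also show that the condition in the second
theorem is necessary.
\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{et} $\bx$ be a Gaussian signal in $\real^N$ with
positive definite covariance $\bP_0$, and let $\bH\in\real^{K\times N}$
be a channel matrix of rank $N$. A sensor takes $m$ scalar measurements
\begin{equation}\label{model}
y_k=\ba_k^T(\bH\bx+\bn_k)+w_k,\qquad k=1,\ldots,m.
\end{equation}
The signal and the noises $\bn_k\sim\Nc(\bzero,\sigma_n^2\bI_K)$ and
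$w_k\sim\Nc(0,\sigma_w^2)$ are mutually independent, and
$\sigma^2:=\sigma_n^2+\sigma_w^2>0$. A \emph{policy} selects each
compressor $\ba_k\in\real^K$, with $\|\ba_k\|\le1$, after seeing
$y_1,\ldots,y_{k-1}$. The posterior distribution of $\bx$ after $k$
measurements is Gaussian. Its covariance satisfies
\begin{equation}\label{update}
\bP_k^{-1}=\bP_{k-1}^{-1}
+\frac{\bH^T\ba_k\ba_k^T\bH}{\sigma_n^2\|\ba_k\|^2+\sigma_w^2},
\end{equation}
where a zero compressor contributes nothing, and its entropy is
$H_k=\frac12\log\det(2\pi e\bP_k)$.

The \emph{greedy policy} makes $H_{k-1}-H_k$ as large as possible at
every stage. When does it also maximize the \emph{net information gain}
$H_0-H_m$? The main result of Liu, Chong, and Scharf consists of two
answers \cite[Theorems~4 and~5]{LCS}. Their proofs compare the greedy
policy with the solution of a relaxed problem, supplied by a theorem of
Witsenhausen \cite{Wit}. We prove both answers directly.

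In Section~\ref{gp}, we choose coordinates in which the greedy policy is
transparent, and we discuss earlier work. In Section~\ref{op}, we define
the quantities that appear in the two theorems. In Section~\ref{go}, we
state the theorems and compare our proofs with the existing ones. In
Section~\ref{gno}, we give a converse and an example.

\section{Greedy Policy}\label{gp}

\subsection{Preliminaries}

Let $\lambda_1\ge\cdots\ge\lambda_N>0$ be the nonzero eigenvalues of
$\bD_0:=\bH\bP_0\bH^T$, with orthonormal eigenvectors
$\bV=[\bv_1,\ldots,\bv_N]$. Put $s_i:=\sigma^2/\lambda_i$, so that
$0<s_1\le\cdots\le s_N$. The columns of $\bV$ span the range of $\bH$,
so $\bH=\bV\bT$ with $\bT:=\bV^T\bH$ invertible. In terms of
$\bJ_k:=\sigma^2(\bT\bP_k\bT^T)^{-1}$, the recursion (\ref{update})
reads
\begin{equation}\label{J}
\bJ_0=\diag(s_1,\ldots,s_N),\qquad
\bJ_k=\bJ_{k-1}+\bb_k\bb_k^T,\qquad
\bb_k:=\frac{\sigma\bV^T\ba_k}{\sqrt{\sigma_n^2\|\ba_k\|^2+\sigma_w^2}}.
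\end{equation}
Here $\|\bb_k\|\le1$, because
$\sigma^2\|\ba_k\|^2\le\sigma_n^2\|\ba_k\|^2+\sigma_w^2$. A unit
compressor gives $\bb_k=\bV^T\ba_k$; in particular, $\bv_i$ gives the
standard basis vector $\be_i$. The information gains are
\begin{equation}\label{gain}
H_0-H_m=\frac12\log\frac{\det\bJ_m}{\det\bJ_0},\qquad
H_{k-1}-H_k=\frac12\log\bigl(1+\bb_k^T\bJ_{k-1}^{-1}\bb_k\bigr).
\end{equation}
They depend only on the compressors used. A bound for all fixed
sequences of compressors is therefore a bound for all adaptive policies.

\subsection{Sequential Scalar Measurements}

When $\bJ_{k-1}$ is diagonal, we borrow the language of \cite{LCS} and
call its $i$th diagonal entry the \emph{height} of channel $i$. Choosing
$\ba_k=\bv_i$ keeps the matrix diagonal and adds a \emph{block} of size
one to that channel. If the channel had height $t$, the determinant is
multiplied by $1+1/t$. If $t$ is the least height, no compressor does
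better, since $\bb_k^T\bJ_{k-1}^{-1}\bb_k\le1/t$.

Thus the greedy policy always puts its next block on a lowest channel.
If the compressors are restricted to a set
$S\subseteq\{\bv_1,\ldots,\bv_N\}$, it uses a lowest channel among those
that $S$ permits. As in \cite{LCS}, ties go to the $\bv_i$ of smallest
index. The unrestricted greedy policy then never uses channel $i+1$
before it has used channel $i$.

This description of the greedy policy is from \cite{LCS}; see also
\cite{BPX}. Once the compressors are restricted to eigenvectors, we have
a separable concave allocation problem. Its solution by marginal
analysis goes back to Gross \cite{Gro} and Fox \cite{Fox}, and was
extended to polymatroids in \cite{FG}. Our pigeonhole step is the
augmentation idea familiar from the greedy algorithm for matroids
\cite{Edm}.

With unrestricted compressors, maximizing $\det\bJ_m$ is a frame
completion problem \cite{MRS,FMP}. The closest recent work is that of
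Kleywegt, Milz, Singh, and Xie \cite{KMSX}, who optimize any symmetric
convex function of the eigenvalues of $\bJ_m$ by means of Weyl's
inequalities, majorization, and the Schur--Horn theorem. We instead
bound a determinant by a trace, a standard device for the easy direction
of the Kiefer--Wolfowitz equivalence theorem \cite{KW}. Both of our
tools are therefore classical. The contribution is to show that they
suffice, and none of the cited results is assumed below.

\section{Optimal Policy and Relaxed Optimal Policy}\label{op}

\subsection{Optimal Policy}

For a given set of permitted compressors, let $H_G$ be the net
information gain of the greedy policy, and let $H_O$ be the largest net
information gain of any policy. By (\ref{gain}), a policy is optimal
when it maximizes $\det\bJ_m$. If it uses only eigenvectors, this
determinant is the product of the final heights.

\subsection{Relaxed Optimal Policy}

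Let $H_R$ be the maximum of $\frac12\log(\det\bJ_m/\det\bJ_0)$ over all
$\bb_1,\ldots,\bb_m\in\real^N$ with
\begin{equation}\label{relax}
\sum_{k=1}^m\|\bb_k\|^2\le m.
\end{equation}
This is the trace-constrained problem \cite[(28)]{LCS}, and
$H_G\le H_O\le H_R$.

We shall not solve this problem in general. We need only the notation
in which the hypotheses of \cite{LCS} are expressed. Let
$q:=\min(m,N)$, and let $r$ be the largest $k\in\{1,\ldots,q\}$ such
that
\begin{equation}\label{rdef}
\sum_{i=1}^k(s_k-s_i)<m.
\end{equation}
This is the integer $r$ of \cite{LCS}, where the channels have initial
heights $1/\Lambda_i=s_i/m$. Define
\begin{equation}\label{mu}
\mu:=\frac1r\Bigl(m+\sum_{i=1}^r s_i\Bigr),\qquad
p_i:=\mu-s_i\quad(i=1,\ldots,r).
\end{equation}
The $p_i$ sum to $m$, and they are positive because (\ref{rdef}) holds
for $k=r$. The maximality of $r$ gives
\begin{equation}\label{dry}
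s_{r+1}\ge\mu\qquad\text{if }r<q.
\end{equation}

\section{When Greedy Is Optimal}\label{go}

Our first statement contains \cite[Theorem~4]{LCS}, in which
$\{\bv_1,\ldots,\bv_r\}\subseteq S$ is assumed throughout.

\begin{thm}\label{T1}
Let the permitted compressors form any nonempty set
$S\subseteq\{\bv_1,\ldots,\bv_N\}$. Then $H_G=H_O$. If moreover
$\{\bv_1,\ldots,\bv_r\}\subseteq S$, the greedy policy on $S$ coincides
with the unrestricted greedy policy.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{A1}.
\end{IEEEproof}

The next statement is \cite[Theorem~5]{LCS}, together with the equality
$H_G=H_R$ obtained in its proof.

\begin{thm}\label{T2}
Let every compressor with $\|\ba_k\|\le1$ be permitted. Suppose that
\begin{equation}\label{cond}
n_k:=\frac{\sigma^2}{\lambda_{k+1}}-\frac{\sigma^2}{\lambda_k}
\text{ is an integer for }1\le k<r,
\quad\text{and}\quad
r\text{ divides }m-\sum_{k=1}^{r-1}kn_k.
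\end{equation}
Then $H_G=H_O=H_R$.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{A2}.
\end{IEEEproof}

\begin{rem}\label{R}
We have $n_k=s_{k+1}-s_k=p_k-p_{k+1}$, and hence
$m-\sum_{k<r}kn_k=rp_r$. So (\ref{cond}) says exactly that
$p_1,\ldots,p_r$ are integers. In \cite{LCS}, the difference defining
$n_k$ is printed with the opposite sign and is required to be
nonnegative. Read literally, that forces $n_k=0$, a special case of
(\ref{cond}). The sign used here is the one that the argument in
\cite{LCS} intends.
\end{rem}

It may help to say which steps have disappeared. The proof of the first
theorem in \cite{LCS} shows that the greedy and optimal allocations both
lie within one block of the water level. It then strips blocks to reach
a common allocation and rebuilds each of the two from it. We remove a
single block from a competitor. The proof of optimality needs neither
the water level nor any property of an optimal allocation.

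The proof of the second theorem in \cite{LCS} follows the greedy policy
until its heights are level, and then relies on \cite[Theorem~2]{Wit}
for the upper bound. One could substitute
\cite[Propositions~2.2 and~2.6]{KMSX}, which rest on Weyl's inequalities
and an exchange argument for majorization. Here Theorem~\ref{T1} makes it
unnecessary to follow the greedy policy, since it is enough to exhibit
one good allocation. The upper bound is then a trace computation. The
general theories must handle the fact that $\bJ_m-\bJ_0$ has rank at
most $m$. That constraint matters only when $r=m$, and in that case
(\ref{cond}) forces $\lambda_1=\cdots=\lambda_m$, which makes the bound
immediate.

\section{When Greedy Is Not Optimal}\label{gno}

\subsection{A Converse}

The sufficient condition (\ref{cond}) cannot be weakened. We have not
seen this stated elsewhere, although the general solution in \cite{KMSX}
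offers another route to it. It plays no part in the proofs of
Theorems~\ref{T1} and~\ref{T2}.

\begin{thm}\label{T3}
Let every compressor with $\|\ba_k\|\le1$ be permitted. If $H_G=H_O$,
then (\ref{cond}) holds.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{A3}.
\end{IEEEproof}

\subsection{An Example with Scalar Measurements}

The example in \cite[Section~V-B]{LCS} has $N=m=2$, $\sigma^2=1$, and
$(\lambda_1,\lambda_2)=(5,1)$. The initial heights are $(1/5,1)$, so
$r=2$, $\mu=8/5$, and $(p_1,p_2)=(7/5,3/5)$. By Remark~\ref{R} and
Theorem~\ref{T3}, the greedy policy is not optimal. Indeed, it ends at
heights $(6/5,2)$ and gains $\frac12\log12$. The two compressors
$\sqrt{0.7}\,\bv_1\pm\sqrt{0.3}\,\bv_2$ give $\bJ_2=\frac85\bI_2$ and
gain $\frac12\log12.8$, the optimal value found in \cite{LCS}.

\appendices

\section{Proof of Theorem~\ref{T1}}\label{A1}

Let $G_m$ be the product of the $N$ heights after $m$ greedy steps on
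$S$. We show by induction on $m$ that every allocation of $m$ blocks to
the permitted channels has product at most $G_m$. The case $m=0$ is
trivial.

Let $m\ge1$. By the pigeonhole principle, the given allocation puts more
blocks on some channel than the first $m-1$ greedy steps do. Remove one
block from this channel, leaving it at height $u$. After $m-1$ greedy
steps the same channel has height at most $u$, so the $m$th greedy block
is placed on a height $t\le u$. By the induction hypothesis, the product
for the given allocation is at most
\[
G_{m-1}\Bigl(1+\frac1u\Bigr)\le G_{m-1}\Bigl(1+\frac1t\Bigr)=G_m.
\]
This proves $H_G=H_O$.

For the last assertion, we check that the unrestricted greedy policy
uses only channels $1,\ldots,r$. It opens channels in order, so it stays
within $1,\ldots,q$. Suppose that $r<q$. Before each step the first $r$
heights sum to less than $m+\sum_{i\le r}s_i=r\mu$, so one of them is
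below $\mu$. By (\ref{dry}), no later channel is lowest.

\section{Proof of Theorem~\ref{T2}}\label{A2}

By Remark~\ref{R}, $p_1,\ldots,p_r$ are positive integers with sum $m$.
Using each $\bv_i$ exactly $p_i$ times produces the final matrix
\[
\bM:=\bJ_0+\sum_{i=1}^r p_i\be_i\be_i^T
=\diag(\mu,\ldots,\mu,s_{r+1},\ldots,s_N).
\]
Theorem~\ref{T1}, with $S=\{\bv_1,\ldots,\bv_N\}$, shows that the greedy
policy does at least as well. It therefore suffices to prove that
$\det\bJ_m\le\det\bM$ whenever $\bb_1,\ldots,\bb_m$ satisfy
(\ref{relax}), for then $H_R\le H_G$.

Suppose that $r<m$. Then $r=N$ or $r<q$, so by (\ref{dry}) every
diagonal entry of $\bM$ is at least $\mu$. Hence
\[
\tr(\bM^{-1}\bJ_m)
=N+\sum_{k=1}^m\bb_k^T\bM^{-1}\bb_k-\sum_{i=1}^r\frac{p_i}{\mu}
\le N+\frac m\mu-\frac m\mu=N.
\]
The positive definite matrix $\bM^{-1/2}\bJ_m\bM^{-1/2}$ thus has
eigenvalues with mean at most one. By the arithmetic--geometric mean
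inequality, their product $\det\bJ_m/\det\bM$ is at most one.

Suppose that $r=m$. Then every $p_i$ equals one, so $s_1=\cdots=s_m$.
Since $\bJ_{k-1}\succeq s_1\bI_N$, equation (\ref{gain}) and the same
inequality of means give
\[
\frac{\det\bJ_m}{\det\bJ_0}
\le\prod_{k=1}^m\Bigl(1+\frac{\|\bb_k\|^2}{s_1}\Bigr)
\le\Bigl(1+\frac1{s_1}\Bigr)^m
=\frac{\det\bM}{\det\bJ_0}.
\]

\section{Proof of Theorem~\ref{T3}}\label{A3}

Let $h_1,\ldots,h_N$ be the final greedy heights, and let
$1,\ldots,\ell$ be the channels used, where $\ell\le q$. For $i\ne j$,
the two unit compressors $\cos\theta\,\bv_i\pm\sin\theta\,\bv_j$
together contribute
\[
2\cos^2\theta\,\be_i\be_i^T+2\sin^2\theta\,\be_j\be_j^T
\]
to $\bJ_m$. At $\theta=\pi/4$ this is the contribution of the pair
$\bv_i,\bv_j$, and at $\theta=0$ it is that of the pair $\bv_i,\bv_i$.
If the greedy sequence contains either pair, make this substitution and
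increase $\theta$ slightly. The final matrix remains diagonal, and the
factor $h_ih_j$ of its determinant becomes
$(h_i-\varepsilon)(h_j+\varepsilon)$, with $\varepsilon>0$ as small as
we wish. Optimality therefore forces $h_i\le h_j$.

Pairs of the first kind show that $h_1,\ldots,h_\ell$ have a common
value $\nu$. The numbers $\nu-s_i$, $i\le\ell$, count blocks, so they
are positive integers with sum $m$. In particular, (\ref{rdef}) holds
for $k=\ell$. If $\ell<k\le q$, then $\ell<m$, so some channel is used
twice, and a pair of the second kind gives $s_k=h_k\ge\nu$. Then
\[
\sum_{i=1}^k(s_k-s_i)\ge\sum_{i=1}^{\ell}(\nu-s_i)=m,
\]
and (\ref{rdef}) fails. Hence $r=\ell$ and $\mu=\nu$. The $p_i$ are
thus integers, and (\ref{cond}) follows from Remark~\ref{R}.

\begin{thebibliography}{11}

\bibitem{BPX} G. Braun, S. Pokutta, and Y. Xie, ``Info-Greedy sequential
adaptive compressed sensing,'' arXiv:1407.0731, 2014.

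\bibitem{Edm} J. Edmonds, ``Matroids and the greedy algorithm,''
\emph{Math. Programming}, vol.~1, pp.~127--136, 1971.

\bibitem{FG} A. Federgruen and H. Groenevelt, ``The greedy procedure for
resource allocation problems: Necessary and sufficient conditions for
optimality,'' \emph{Oper. Res.}, vol.~34, no.~6, pp.~909--918, 1986.

\bibitem{FMP} M. Fickus, J. Marks, and M. J. Poteet, ``A generalized
Schur--Horn theorem and optimal frame completions,'' arXiv:1408.2882,
2014.

\bibitem{Fox} B. Fox, ``Discrete optimization via marginal analysis,''
\emph{Management Sci.}, vol.~13, no.~3, pp.~210--216, 1966.

\bibitem{Gro} O. Gross, ``A class of discrete-type minimization
problems,'' RAND Corporation, Research Memorandum RM-1644, 1956.

\bibitem{KW} J. Kiefer and J. Wolfowitz, ``The equivalence of two
extremum problems,'' \emph{Canad. J. Math.}, vol.~12, pp.~363--366,
1960.

\bibitem{KMSX} A. J. Kleywegt, J. Milz, M. Singh, and W. Xie, ``Optimal
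spectral design with prior information,'' arXiv:2605.27837, 2026.

\bibitem{LCS} E. Liu, E. K. P. Chong, and L. L. Scharf, ``Greedy
adaptive compression in signal-plus-noise models,'' arXiv:1202.3913,
2012.

\bibitem{MRS} P. Massey, M. Ruiz, and D. Stojanoff, ``Optimal
completions of a frame,'' arXiv:1206.3588, 2012.

\bibitem{Wit} H. S. Witsenhausen, ``A determinant maximization problem
occurring in the theory of data communication,'' \emph{SIAM J. Appl.
Math.}, vol.~29, no.~3, pp.~515--522, 1975.

\end{thebibliography}
\end{document}
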